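\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bh}{\mathbf h}
\newcommand{\X}{\mathcal X}

\title{Bandwidth Choice by Uniformity in Model-free Regression:\\ Super-uniform Ranks and Automatic Undersmoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Model-free bootstrap and distributional conformal prediction both turn responses into estimated conditional ranks. Wang and Politis tune the kernel estimator behind these ranks by making them as uniform as possible according to the Kolmogorov--Smirnov test. We determine what this rule selects. Let $h$ and $h_0$ be the bandwidths for the $d$ regressors and for the response, and let $\rho=h+h_0+(nh^d)^{-1/2}$. Under smoothness and non-degeneracy conditions, the Kolmogorov--Smirnov distance of the ranks has exact order $\rho^2+\sqrt{\rho\log n/n}$. Hence, among bandwidths below a fixed ceiling, the rule selects $h\asymp n^{-1/(d+2)}$ in every dimension. It therefore undersmooths without being told to, and at the order that balances the two terms in the coverage error of a prediction interval. With one regressor the selected ranks are much closer to uniform than a true uniform sample, at distance of order $n^{-2/3}\sqrt{\log n}$. With three or more regressors the test eventually rejects every candidate.
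\end{abstract}

\section{Introduction}

Nonparametric prediction intervals depend on smoothing parameters that have to be chosen from the data. Suppose that
\begin{equation}
(X_1,Y_1),\ldots,(X_n,Y_n)\in\mathbb R^d\times\mathbb R
\end{equation}
are independent and identically distributed (i.i.d.), with continuous conditional distribution function $F(y|x)$. The conditional ranks $U_i=F(Y_i|X_i)$ are then i.i.d.\ uniform and independent of the regressors. The Model-free bootstrap \cite{P13,P15} resamples their estimates $\widehat U_i=\widehat F(Y_i|X_i)$, and distributional conformal prediction \cite{CWZ} builds its scores from them.

Wang and Politis \cite{WP} compare these two methods with plain quantile estimation (QE). In their Sections 7.1 and 7.2, the bandwidths of the kernel estimator $\widehat F$ are chosen from a grid so as to maximize the $p$-value of the Kolmogorov--Smirnov (KS) test of uniformity of the $\widehat U_i$. We call this the \emph{KS rule}. It is used there without analysis, and we ask: \emph{which bandwidth does it select?}

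There is reason to expect a useless answer. Uniformity of the probability integral transform does not make a predictive distribution correct \cite{Hamill,GBR}; an estimator that ignores $X$ has perfectly uniform ranks. The answer also matters for the theory in \cite{WP}. Their proof that the bootstrap interval is \emph{pertinent}, meaning that it reproduces the estimation error of its center, assumes that the bias of the center is negligible. This calls for undersmoothing, which is hard to do in a data-driven way \cite{HH}.

We show that, once large bandwidths are excluded, the KS rule selects
\[
\widehat h\asymp n^{-1/(d+2)}.
\]
This is smaller than the order $n^{-1/(d+4)}$ that minimizes mean squared error. It balances the two terms in the coverage error of the QE interval. It is also the order known to optimize the coverage of undersmoothed confidence intervals \cite{CCF,GK}, where it is built into the bandwidth formula. The KS rule contains no exponent and estimates no derivative.

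The result follows from matching upper and lower bounds for the KS distance of the ranks. The closest earlier work that we know of concerns conditional copulas \cite{GOV,PS}. For a scalar regressor and a smoothed local linear estimator, the expansions of Portier and Segers \cite{PS} show a first-order cancellation: away from $0$ and $1$, the estimated ranks are uniform up to $o_P(n^{-1/2})$. That statement cannot distinguish one bandwidth from another, because the KS rule acts on the remainder. We find the exact order of this remainder for the estimator of \cite{WP}, on all of $[0,1]$ and in every dimension. Our proof uses a local version of the Bahadur--Kiefer representation \cite{Bah,Kie}.

Related selectors exist for density estimation without regressors. The discrepancy principle sets a KS distance equal to a prescribed threshold and is known to undersmooth \cite{HW,Mil}; there the rate is set by the threshold. Oryshchenko \cite{Ory} proposes bandwidths based on the distribution of estimated probability integral transforms.

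Section \ref{sec:setup} defines the rule, and Section \ref{sec:first} explains its connection with coverage. Section \ref{sec:main} gives the assumptions and the theorems. The proofs are in the Appendices.

\section{Uniformization in Model-free regression}\label{sec:setup}

\noindent\textbf{The estimator.} Let $w$ be a density on $\mathbb R$, extended to $\mathbb R^d$ by $w(z)=\prod_s w(z_s)$, and let $K$ be a distribution function. For $\bh=(h,h_0)$ put
\begin{equation}\label{eq:Fhat}
\widehat F(y|x)=\sum_{j=1}^n W_j(x)K\Big(\frac{y-Y_j}{h_0}\Big),\qquad
W_j(x)=\frac{w((X_j-x)/h)}{\sum_l w((X_l-x)/h)}.
\end{equation}
We allow $h_0=0$, in which case $K((y-Y_j)/h_0)$ means $\one\{Y_j\le y\}$. The QE interval for a future response $Y_f$ at $X_f=x$ is
\[
\widehat{\mathcal C}_{\bh}(x)=\big(\widehat F^{-1}(\alpha/2|x),\ \widehat F^{-1}(1-\alpha/2|x)\big).
\]
It may be defined arbitrarily if the denominator in \eqref{eq:Fhat} vanishes.

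\medskip
\noindent\textbf{The KS rule.} With $\widehat U_i=\widehat F(Y_i|X_i)$, let
\[
G_n(u)=\frac1n\sum_{i=1}^n\one\{\widehat U_i\le u\},\qquad D_n(\bh)=\sup_{0\le u\le1}|G_n(u)-u|.
\]
The KS $p$-value is a decreasing function of $D_n$. So the rule returns a minimizer $\widehat\bh=(\widehat h,\widehat h_0)$ of $D_n$ over a nonrandom grid $\mathcal H_n$. Throughout we write
\begin{equation}\label{eq:notation}
\sigma=h+h_0,\qquad m=nh^d,\qquad \rho=\rho(\bh)=\sigma+m^{-1/2},\qquad r_n=n^{-1/(d+2)}.
\end{equation}
We always have $\rho\ge r_n$. Moreover, $\rho=O(r_n)$ if and only if $h\asymp r_n$ and $h_0=O(r_n)$.

\begin{remark}\label{rem:ceiling}\textbf{[A ceiling on the grid is necessary.]}
Suppose that the regressors are bounded and that $w$ is Lipschitz with $w(0)>0$. For large $h$ all weights equal $n^{-1}(1+O(1/h))$. Comparison with the ordinary ranks gives $D_n(h,0)\le 1/n+C/h$. By Theorem \ref{thm:select}, the useless candidate $(n,0)$ would thus beat all the small ones. For this reason we bound the grid from above.
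\end{remark}

\section{A first look at uniformity through coverage}\label{sec:first}

Essentially, $\widehat U_i\le u$ means that $Y_i$ falls below the estimated $u$-quantile at $X_i$. Thus $G_n(u)-u$ is an in-sample coverage error. Its mean is controlled by a leave-one-out argument of the kind familiar from conformal prediction.

\begin{lemma}\label{lem:mean}
Let $Y_j$ be independent with continuous laws, and let $W_j\in[0,\omega]$ be nonrandom weights with sum one. Put $\widehat F(y)=\sum_jW_jK((y-Y_j)/h_0)$, $\bar F=\E\widehat F$ and $\widehat q(u)=\inf\{y:\widehat F(y)\ge u\}$. Then
\[
|\E\bar F(\widehat q(u))-u|\le2\omega\qquad\text{for all }u\in[0,1].
\]
\end{lemma}

For \eqref{eq:Fhat}, $\omega$ is of order $1/m$, and at interior points $\bar F$ differs from $F(\cdot|x)$ by $O_P(\sigma^2+hm^{-1/2})$. So the coverage error at a new point and the mean of $G_n(u)-u$ are both governed by
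\[
h^2+h_0^2+(nh^d)^{-1}\asymp\rho^2.
\]

For $d=1$ this signal is $n^{-2/3}$ at its minimum, far below the usual noise $n^{-1/2}$ of an empirical distribution function. Heuristically, the usual noise is absent for the following reason. Moving $Y_j$ from above the $u$-quantile to below it adds one to $nG_n(u)$. It also raises each neighboring rank by $W_j(X_i)$, which pushes about $\sum_iW_j(X_i)\approx1$ ranks above $u$. The two effects cancel on average, except when $U_j$ is within about $\rho$ of $u$. This leaves noise of size $\sqrt{\rho/n}$, nearly independent at well separated levels $u$. The next section makes this precise.

\section{Further analysis of the KS rule}\label{sec:main}

\subsection{Technical assumptions}

\begin{assumption}\label{ass:1} The following hold.
\begin{itemize}
\item[(A1)] $X$ takes values in $\X=[0,1]^d$, where it has a positive $C^1$ density $p$.
\item[(A2)] The partial derivatives of $F(y|x)$ of orders one and two are bounded and uniformly continuous on $\mathbb R\times\X$. The density $f=\partial_yF$ is positive, and $\sup_x\int|\nabla_{(x,y)}f|^2/f\,dy<\infty$.
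\item[(A3)] The univariate density $w$ is symmetric, Lipschitz, and positive exactly on $(-1,1)$. The function $K$ is the continuous distribution function of a symmetric variable $\eta\in[-1,1]$.
\end{itemize}
\end{assumption}

We also need smoothing bias to leave a trace in the ranks. Define
\[
\kappa_w=\int z^2w(z)\,dz,\qquad \kappa_K=\E\eta^2,\qquad
\kappa_0=\int_0^1\frac{\int_{-s}^1zw(z)\,dz}{\int_{-s}^1w(z)\,dz}\,ds .
\]
For a continuous vector field $V$ on $\X$, with $\mathbf n$ the outward normal, let
\[
\Lambda(V)=\kappa_w\int_\X V\cdot\nabla p-\kappa_0\int_{\partial\X}p\,V\cdot\mathbf n .
\]
For $0<u<1$ set
\[
A(u)=\frac{\kappa_w}2\int_\X(\Delta_xF)\,p+\Lambda(\nabla_xF),\qquad
B(u)=\frac{\kappa_K}2\int_\X(\partial_yf)\,p,
\]
where the derivatives are taken first and then evaluated at $y=F^{-1}(u|x)$. The bias of $\widehat F$ at the $u$-quantile, averaged over the design, has leading term $h^2A(u)+h_0^2B(u)$.

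\begin{assumption}\label{ass:2}
For every $\theta\in[0,1]$, the function $\theta A+(1-\theta)B$ is not identically zero.
\end{assumption}

This excludes independence of $X$ and $Y$, where smoothing in $x$ causes no bias. It holds in the standard models.

\begin{lemma}\label{lem:models}
Let $Y=\mu(X)+s(X)\varepsilon$ satisfy Assumption \ref{ass:1}, with $\varepsilon$ independent of $X$, and with $\mu$ and $s>0$ of class $C^2$ and not both constant. Then Assumption \ref{ass:2} holds in each of these cases:
(a) $s$ is constant; (b) $\varepsilon$ has moments of all orders; (c) $\varepsilon$ has a Student law and $\E[(\nabla\mu\cdot\nabla s/s^2)(X)]\ne0$.
\end{lemma}

Gaussian, logistic and Student errors satisfy (A2). Case (c) covers the simulation model (7.1) of \cite{WP}, where the expectation is a positive multiple of $\int_0^1\cos(\pi x)(1+2x)^{-3/2}dx>0$.

\subsection{Results for the ranks and the selected bandwidth}

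\begin{theorem}[\textbf{Exact order of the KS distance}]\label{thm:order}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold and fix $\gamma>0$. There are constants $\bar h,c,C>0$ such that, for all large $n$ and every $\bh$ with $\sigma\le\bar h$ and $m\ge n^\gamma$, with probability at least $1-n^{-c}$,
\begin{equation}\label{eq:order}
c\Big(\rho^2+\sqrt{\frac{\rho\log n}n}\Big)\le D_n(\bh)\le C\Big(\rho^2+\sqrt{\frac{\rho\log n}n}\Big).
\end{equation}
The upper bound does not need Assumption \ref{ass:2}.
\end{theorem}

\begin{theorem}[\textbf{What the KS rule selects}]\label{thm:select}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and take $\bar h$ from Theorem \ref{thm:order} with $\gamma=1/(d+2)$. Suppose that $\mathcal H_n$ has $n^{o(1)}$ elements, that all of them have $\sigma\le\bar h$, and that $\min_{\mathcal H_n}\rho=O(r_n)$. Then there are $c,C>0$ such that, with probability tending to one,
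\[
c\,n^{-1/(d+2)}\le\widehat h\le C\,n^{-1/(d+2)},\qquad \widehat h_0\le C\,n^{-1/(d+2)},
\]
and $D_n(\widehat\bh)$ lies between constant multiples of
\[
n^{-2/3}\sqrt{\log n}\quad(d=1),\qquad\qquad n^{-2/(d+2)}\quad(d\ge2).
\]
Consequently, in probability, the largest KS $p$-value on the grid tends to $1$ if $d=1$, stays away from $0$ and $1$ if $d=2$, and tends to $0$ if $d\ge3$.
\end{theorem}

For example, the grid of all pairs of powers of two in $[1/n,1/\log n]$ meets these conditions for large $n$. It requires no knowledge of $\bar h$ or of the exponent.

\begin{theorem}[\textbf{Coverage at the selected bandwidth}]\label{thm:cover}
Assume the conditions of Theorem \ref{thm:select} and fix $\alpha\in(0,1)$.

(a) Let $\widehat\bh$ be selected on an independent sample of size $n$, and let $x_f\in(0,1)^d$. Then
\[
\P\big(Y_f\in\widehat{\mathcal C}_{\widehat\bh}(x_f)\,\big|\,X_f=x_f,\widehat\bh\big)=1-\alpha+O_P(n^{-2/(d+2)}).
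\]
The same holds if we also condition on $X_1,\ldots,X_n$.

(b) Let $\widehat\bh$ be selected on the sample that is used for the interval. For a large enough constant $C$, the event $\Omega_n=\{\rho(\widehat\bh)\le Cr_n\}$ has probability tending to one, and
\[
\int_\X\big|\P\big(Y_f\in\widehat{\mathcal C}_{\widehat\bh}(x)\,\big|\,X_f=x,\Omega_n\big)-(1-\alpha)\big|\,p(x)\,dx
\le C(\log n)^C\big(n^{-2/(d+2)}+n^{-1/2}\big).
\]
\end{theorem}

\begin{remark}\textbf{[Conditionality.]}
At the mean squared error optimal order of $h$, the smoothing bias is generally of order $n^{-2/(d+4)}$. Both bounds in Theorem \ref{thm:cover} are smaller than this by a power of $n$. They concern coverage averaged over the responses, as under the measures $\P_1$ and $\P_2$ of \cite{WP}. Their measure $\P_3$ conditions on all the data, so the noise $m^{-1/2}$ enters at first order, and undersmoothing is then a cost.
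\end{remark}

\begin{remark}\textbf{[Pertinence.]}
For a kernel predictor with bias of order $h^2$ and standard deviation of order $m^{-1/2}$, the bias requirement in condition (C2) of \cite{WP} reads $nh^{d+4}\to0$. Theorem \ref{thm:select} gives $n\widehat h^{d+4}=O_P(r_n^2)$, so the KS rule meets it. We do not verify the central limit theorems in (C2) at a random bandwidth. Nor do we identify a limiting constant for $\widehat h/r_n$.
\end{remark}

\appendix

\section{Proofs of Lemmas \ref{lem:mean} and \ref{lem:models}}

\noindent\textit{\textbf{Proof of Lemma \ref{lem:mean}.}}
Define $\widehat q(u)$ for all real $u$, allowing the values $\pm\infty$. Define $\widehat q_j$ in the same way after deleting the $j$th term of $\widehat F$, without renormalizing. Then $\widehat q_j$ is independent of $Y_j$, and
\[
\widehat q(u-\omega)\le\widehat q_j(u-\omega)\le\widehat q(u)\le\widehat q_j(u)\le\widehat q(u+\omega).
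\]
Write $K_j(y)=K((y-Y_j)/h_0)$ and $\bar F_j=\E K_j$. The jumps of $\widehat F$ are almost surely at most $\omega$. Hence
\[
\E\bar F(\widehat q(u))\le\sum_jW_j\E\bar F_j(\widehat q_j(u))=\sum_jW_j\E K_j(\widehat q_j(u))\le\E\widehat F(\widehat q(u+\omega))\le u+2\omega.
\]
Using $\widehat q_j(u-\omega)$ instead gives the lower bound $\E\widehat F(\widehat q(u-\omega))\ge u-\omega$. \qed

\medskip
\noindent\textit{\textbf{Proof of Lemma \ref{lem:models}.}}
Let $g$ be the density of $\varepsilon$ and $z=(y-\mu)/s$. Then $\nabla_xz=-(\nabla\mu+z\nabla s)/s$, and $\Delta_xz$ is affine in $z$. Also
\[
\nabla_xF=g(z)\nabla_xz,\qquad \Delta_xF=g'(z)|\nabla_xz|^2+g(z)\Delta_xz,\qquad \partial_yf=g'(z)/s^2.
\]
At $y=F^{-1}(u|x)$, the value of $z$ is the $u$-quantile of $\varepsilon$ for every $x$. Therefore $\theta A+(1-\theta)B=P_2(z)g'(z)+P_1(z)g(z)$, where $P_1$ is affine and
\[
P_2(z)=\frac12\int_\X\frac{\theta\kappa_w|\nabla\mu+z\nabla s|^2+(1-\theta)\kappa_K}{s^2}\,p .
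\]
Suppose that $P_2g'+P_1g\equiv0$. If $\theta=0$ or $s$ is constant, then $P_2>0$ and $P_1$ are constants, and no density on $\mathbb R$ solves the equation. Otherwise $P_2$ has degree two. Then $g'/g=O(1/|z|)$, so $g$ is bounded below by a power of $|z|$ in the tails, which contradicts (b). For a Student law with $k$ degrees of freedom, the equation reads $(k+1)zP_2=(k+z^2)P_1$. This forces $P_2\propto k+z^2$, whereas in case (c) the linear coefficient of $P_2$ is nonzero. \qed

\section{Asymptotic analysis of the ranks}

Throughout, Assumption \ref{ass:1} holds, $\sigma\le\bar h$, $m\ge n^\gamma$, and $n$ is large. The constants $c,C$ do not depend on $n$, $\bh$ or $u$, and $\ell$ denotes a factor $C(\log n)^C$. All three may change from line to line. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-10}$. A term $o(1)$ can be made arbitrarily small, uniformly in $\bh$, by taking $\bar h$ small and then $n$ large. We often use $h\le\rho$ and $m\rho^2\ge1$.

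\subsection{The design}

Partition $\X$ into congruent cubes of side between $h$ and $2h$, called \emph{cells}. We write $i\in Q$ when $X_i$ lies in the cell $Q$. A point is \emph{interior} if its distance to $\partial\X$ is at least $2h$, and a cell is interior if all its points are. Put
\[
W_{ij}=W_j(X_i),\qquad \pi_j=\sum_iW_{ij},\qquad a(x)=\sum_jW_j(x)(X_j-x).
\]

\begin{lemma}\label{lem:design}
W.h.p.\ the following hold for all $x,x'\in\X$ and all $j$.

(i) Every cube in $\X$ of side between $h/8$ and $6h$ contains between $cm$ and $Cm$ regressors. Moreover $W_j(x)\asymp w((X_j-x)/h)/m$ and $|W_j(x)-W_j(x')|\le C|x-x'|/(mh)$.

(ii) We have $\pi_j\le C$, and $|\pi_j-1|\le\ell\rho$ if $X_j$ is interior. For interior $x$,
\[
|a(x)|\le Ch^2+\ell hm^{-1/2},\qquad \sum_jW_j(x)(X_j-x)(X_j-x)^\top=h^2(\kappa_wI+o(1)).
\]
Further, for a fixed continuous vector field $V$, with probability at least $1-n^{-1/4}$,
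\begin{equation}\label{eq:avg}
\frac1n\sum_i|a(X_i)|\le C\rho^2,\qquad \frac1n\sum_iV(X_i)\cdot a(X_i)=h^2\Lambda(V)+O(hm^{-1/2})+o(\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
Extend $p$ by zero outside $\X$. With $z_j=(X_j-x)/h$, let
\[
\widehat p(x)=m^{-1}\sum_jw(z_j),\qquad \widehat N(x)=m^{-1}\sum_jz_jw(z_j),
\]
so that $a=h\widehat N/\widehat p$. Their means are $p_h(x)=\int w(z)p(x+hz)dz\asymp1$ and $N_h(x)=\int zw(z)p(x+hz)dz$. Apply Bernstein's inequality on a net of polynomial size and use the Lipschitz property of $w$. It follows that $\widehat p$, $\widehat N$ and the analogous second moment are uniformly within $\ell m^{-1/2}$ of their means. Together with Chernoff bounds for the counts, this gives (i) and (ii). For the column sums, note that $\pi_j=m^{-1}\sum_iw((X_i-X_j)/h)/\widehat p(X_i)$, where $\widehat p(X_i)=\widehat p(X_j)+O(\ell\rho)$ in every nonzero term if $X_j$ is interior.

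The average $n^{-1}\sum_i|\widehat N-N_h|(X_i)$ has mean $O(m^{-1/2})$. Replacing one regressor changes it by $1/n$ times a variable with bounded second moment. Its variance is therefore $O(1/n)$ by the Efron--Stein inequality. The averages of $|N_h|(X_i)$ and of $(V\cdot N_h/p_h)(X_i)$ also have variance $O(1/n)$. Since $\rho\ge n^{-1/3}$, Chebyshev's inequality puts all three within $\rho/\log n$ of their means with the stated probability.

At distance at least $h$ from the boundary, $N_h=h\kappa_w\nabla p+o(h)$. At distance $sh<h$ from one face, and at least $h$ from the others,
\[
N_h/p_h=-\mathbf n\int_{-s}^1zw(z)dz\Big/\int_{-s}^1w(z)dz+O(h).
\]
The remaining points have volume $O(h^2)$. Thus $\int|N_h|p=O(h)$ and $\int(V\cdot N_h/p_h)p=h\Lambda(V)+o(h)$, and \eqref{eq:avg} follows.
\end{proof}

In the rest of this appendix we condition on a design with these properties. The $U_i$ remain i.i.d.\ uniform.

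\subsection{The estimator on the probability scale}

Let $q_i(t)=F^{-1}(t|X_i)$ and define
\[
H_i(t)=\widehat F(q_i(t)|X_i)=t+b_i(t)+\nu_i(t),\qquad b_i(t)=\E H_i(t)-t .
\]
Then $\widehat U_i=H_i(U_i)$ and $\E H_i(t)=\sum_jW_{ij}\E F(q_i(t)-h_0\eta|X_j)$. We have
\begin{equation}\label{eq:bias}
|b_i(t)|\le\beta_i:=C(\sigma^2+|a(X_i)|),\qquad |b_i(t)-b_i(t')|\le C(\sigma|t-t'|^{1/2}+\sigma^2).
\end{equation}
The first bound is Taylor's formula. For the second, fix an interval $J$. By (A2) and the Cauchy--Schwarz inequality, the map $(x,z)\mapsto(\int_Jf(y-z|x)dy)^{1/2}$ is Lipschitz, with a constant free of $J$. Apply this to the interval between $q_i(t)$ and $q_i(t')$.

By Lemma \ref{lem:design}, $\beta_i\le C\sigma$ for all $i$, $\beta_i\le\ell\rho^2$ for interior $X_i$, and $n^{-1}\sum_i\beta_i\le C\rho^2$. Since $F$ is Lipschitz, whenever $W_{ij}>0$ we also have
\begin{equation}\label{eq:support}
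K\big((q_i(t)-Y_j)/h_0\big)=\one\{U_j\le t\}\quad\text{unless }|U_j-t|\le C\sigma .
\end{equation}

The variance of $\nu_i(t)-\nu_i(t')$ is at most $Cm^{-1}|\E H_i(t)-\E H_i(t')|\le Cm^{-1}(|t-t'|+\sigma^2)$. Apply Bernstein's inequality on a grid along which $t$ and $\E H_i(t)$ increase by at most $1/n$, and interpolate by monotonicity. With \eqref{eq:bias} this shows that w.h.p., for all $i,t,t'$,
\begin{equation}\label{eq:osc}
|\nu_i(t)|\le\ell m^{-1/2},\qquad |H_i(t)-H_i(t')-(t-t')|\le\ell(\rho|t-t'|^{1/2}+\rho^2).
\end{equation}
In the same way, for a fixed set $S$ of indices, w.h.p.\ every interval $I\subset[0,1]$ satisfies
\begin{equation}\label{eq:count}
\big|\#\{i\in S:U_i\in I\}-|S||I|\big|\le\ell\big(1+\sqrt{|S||I|}\big).
\end{equation}

Now fix $u\in[0,1]$. Obtain $H_i^\circ$ from $H_i$ by replacing the $i$th term with its value at $t=U_i$. This value is the constant $W_{ii}/2$, or $W_{ii}$ if $h_0=0$. Let $T_i$ be the length of $\{t\in(0,1):H_i^\circ(t)\le u\}$. Then $T_i$ does not depend on $U_i$, and almost surely
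\begin{equation}\label{eq:T}
\one\{\widehat U_i\le u\}=\one\{U_i\le T_i\},\qquad |H_i(T_i)-u|\le C/m.
\end{equation}
The inequality holds because $|H_i-H_i^\circ|\le C/m$ and $H_i$ rises from $0$ to $1$ with jumps of at most $C/m$. Likewise, $q_i(T_i)$ lies between the quantiles of $\widehat F(\cdot|X_i)$ at the levels $u\pm C/m$. Lemma \ref{lem:mean} then gives $|\E T_i-u|\le C/m+\beta_i$, so that
\begin{equation}\label{eq:meanG}
\sup_u|\E G_n(u)-u|\le C\rho^2 .
\end{equation}

\begin{lemma}\label{lem:BK}
Let $Z_i=\sum_jW_{ij}(\one\{U_j\le u\}-u)$ and define $R_i$ by $T_i=u-b_i(u)-Z_i+R_i$. W.h.p., $|T_i-u|\le\ell\rho$ and $|R_i|\le\ell\rho^{3/2}$ for all $i$. Moreover $\E|T_i-u|\le C\rho$, and $\E R_i^2\le C\rho/m+\ell\rho^4$ for interior $X_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:T}, $|T_i-u|\le C\rho+\sup|\nu_i|$ and
\begin{equation}\label{eq:R}
R_i=[Z_i-\nu_i(u)]+[\nu_i(u)-\nu_i(T_i)]+[b_i(u)-b_i(T_i)]+O(1/m).
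\end{equation}
The first bracket is a centered sum of independent terms, with variance at most $C\sigma/m$ by \eqref{eq:support}. Bernstein's inequality and \eqref{eq:osc} give the high probability bounds.

For the moments we need a bound without logarithms. If $\E H_i$ increases by $\lambda$ over an interval $I$, then
\begin{equation}\label{eq:max}
\Big\|\sup_{t,t'\in I}|\nu_i(t)-\nu_i(t')|\Big\|_4\le C\big(\sqrt{\lambda/m}+1/m\big).
\end{equation}
Indeed, Jensen's inequality reduces this to the weighted empirical process of the independent variables $Y_j+h_0\eta_j$. Symmetrize, order these variables, and apply the Doob and Khintchine inequalities to the random signs. This gives the bound $C\|\sum_jW_{ij}^2\one\{Y_j+h_0\eta_j\in q_i(I)\}\|_2^{1/2}$, and hence \eqref{eq:max}.

Taking $I=[0,1]$ shows that $\|T_i-u\|_4\le C\rho$. Next take $I=\{t:|t-u|\le2^k\rho\}$, for which $\lambda\le C2^k\rho$. Splitting according to the size of $|T_i-u|$ and using the Cauchy--Schwarz inequality,
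\[
\E[\nu_i(T_i)-\nu_i(u)]^2\le\frac{C\rho}m\Big(1+\sum_{k\ge1}2^k\,\P(|T_i-u|>2^{k-1}\rho)^{1/2}\Big)\le\frac{C\rho}m .
\]
For interior $X_i$, the third bracket in \eqref{eq:R} is at most $2\beta_i\le\ell\rho^2$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $T_i'\in[0,1]$ be a function of $(U_k)_{k\ne i}$ that changes by at most $C/m$ when one argument changes. Put $\xi_i=\one\{U_i\le T_i\}-\one\{U_i\le T_i'\}-(T_i-T_i')$. Then, for every cell $Q$,
\[
\E\Big(\sum_{i\in Q}\xi_i\Big)^2\le\sum_{i\in Q}\E|T_i-T_i'|+\ell m^2\rho^4 .
\]
\end{lemma}

\begin{proof}
The variable $\xi_i$ integrates to zero over $U_i$, and $\E\xi_i^2\le\E|T_i-T_i'|$. Fix $i\neq k$. Let $\xi_i^0$ be $\xi_i$ with $U_k$ replaced by $1/2$, and let $\xi_k^0$ be $\xi_k$ with $U_i$ replaced by $1/2$. The products $\xi_i^0\xi_k$, $\xi_i\xi_k^0$ and $\xi_i^0\xi_k^0$ have mean zero. Therefore
\[
\E\xi_i\xi_k=\E(\xi_i-\xi_i^0)(\xi_k-\xi_k^0).
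\]
Condition on all variables other than $U_i$ and $U_k$. Let $J_i$ and $J_i'$ be the intervals spanned by the values of $T_i$ and $T_i'$ as $U_k$ varies. Each possible value $t$ of $T_i$ satisfies $|H_i(t)-u|\le C/m$ for the function $H_i$ of the actual sample. By \eqref{eq:osc}, $|J_i|\le\ell(\rho|J_i|^{1/2}+\rho^2)$ w.h.p., and so $|J_i|\le\ell\rho^2$. Also $|J_i'|\le C/m$. Now
\[
|\xi_i-\xi_i^0|\le\one\{U_i\in J_i\}+\one\{U_i\in J_i'\}+|J_i|+|J_i'|.
\]
This bound is conditionally independent of the corresponding bound for $k$. Thus $|\E\xi_i\xi_k|\le\ell\rho^4$, and there are at most $Cm^2$ pairs.
\end{proof}

\subsection{Upper bound for the fluctuations}

\begin{lemma}\label{lem:fluct}
If $\sigma<m^{-1/5}$, then with probability at least $1-1/n$,
\[
\sup_u|G_n(u)-\E G_n(u)|\le C\sqrt{\rho\log n/n}+o(\rho^2).
\]
\end{lemma}

\begin{proof}
Here $\rho\le2n^{-\gamma/5}$, so any positive power of $\rho$ absorbs a factor $\ell$. Take $T_i'=u$ in Lemma \ref{lem:cov} and put $S_Q=\sum_{i\in Q}(\xi_i+R_i)$. Since $\sum_iZ_i=\sum_j\pi_j(\one\{U_j\le u\}-u)$,
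\begin{equation}\label{eq:decomp}
n(G_n(u)-u)=\sum_QS_Q+\sum_j(1-\pi_j)(\one\{U_j\le u\}-u)-\sum_ib_i(u).
\end{equation}
The last sum is not random. We have $\sum_j(1-\pi_j)^2\le Cn(h+\ell\rho^2)\le Cn\rho$. By Hoeffding's inequality, the middle sum is w.h.p.\ at most $C\sqrt{n\rho\log n}$ in absolute value.

Each $S_Q$ depends only on the observations in $Q$ and the adjacent cells. So the cells split into $3^d$ classes, within each of which the $S_Q$ are independent. We apply Bernstein's inequality in each class, after truncating $S_Q$ at a bound that holds w.h.p. The truncation changes the means negligibly.

\emph{Case $d\ge2$.} Lemmas \ref{lem:BK} and \ref{lem:cov} and the bound \eqref{eq:count} give $|S_Q|\le\ell m\rho$ w.h.p., and $\E S_Q^2\le\ell m^2\rho^3$. There are $O(h^{-d})$ cells. Hence w.h.p.
\[
\frac1n\Big|\sum_Q(S_Q-\E S_Q)\Big|\le\ell(h^{d/2}\rho^{3/2}+h^d\rho)=o(\rho^2).
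\]

\emph{Case $d=1$.} We first improve the bound on $|S_Q|$. Split $Q$ into $\lceil\rho^{-1/3}\rceil$ equal pieces, and let $X_i,X_{i'}$ lie in the same piece. Then $|W_{ij}-W_{i'j}|\le C\rho^{1/3}/m$, so $|Z_i-Z_{i'}|\le\ell\rho^{4/3}$ w.h.p. Put $y=q_i(u)$ and $u'=F(y|X_{i'})=u+O(\rho^{4/3})$. Then
\[
b_i(u)-b_{i'}(u')=\sum_j(W_{ij}-W_{i'j})[\E F(y-h_0\eta|X_j)-u]+u'-u=O(\rho^{4/3}).
\]
By \eqref{eq:bias}, also $b_i(u)-b_{i'}(u)=O(\rho^{4/3})$. Lemma \ref{lem:BK} now shows that the $T_i$ of one piece lie in an interval of length $\ell\rho^{4/3}$, within $\ell\rho$ of $u$.

Replace $T_i$ by the endpoints of this interval and use \eqref{eq:count}. A piece with $n'$ points then has $|\sum\xi_i|\le\ell(1+\sqrt{n'\rho}+n'\rho^{4/3})$. Summing over the pieces and adding the $R_i$ gives, w.h.p.,
\[
|S_Q|\le\ell(\rho^{-1/3}+m^{1/2}\rho^{1/3}+m\rho^{4/3})\le\ell m\rho^{4/3}.
\]
We use this bound directly for the $O(1)$ cells that are not interior. For interior cells, Lemmas \ref{lem:BK} and \ref{lem:cov} give $\E S_Q^2\le Cm\rho+\ell m^2\rho^4$. Hence w.h.p.
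\[
\frac1n\Big|\sum_Q(S_Q-\E S_Q)\Big|\le C\sqrt{\frac{\rho\log n}n}+\ell h^{1/2}\rho^2+\ell h\rho^{4/3}=C\sqrt{\frac{\rho\log n}n}+o(\rho^2).
\]

In both cases the bound is uniform in $u$, so it also holds for left limits. Take a union bound over the $k/n$-quantiles of $\E G_n$ and their left limits. Monotonicity gives the supremum, at an extra cost of $1/n=o(\rho^2)$.
\end{proof}

\subsection{Lower bound for the fluctuations}

\begin{lemma}\label{lem:noise}
Let $d=1$, let $\partial_xF\not\equiv0$, and suppose that $n\rho^3\le M\log n$ for a fixed $M$. Then $D_n\ge c\sqrt{\rho\log n/n}$ with probability at least $1-n^{-1/10}$.
\end{lemma}

\begin{proof}
Here $\rho$, $h$ and $m^{-1/2}$ all equal $n^{-1/3}$ up to factors $\ell$. Choose nondegenerate compact intervals $\mathcal U,\mathcal J\subset(0,1)$ such that $|\partial_xF|\ge c$ and $f\ge c$ at $y=F^{-1}(u|x)$, for all $(u,x)\in\mathcal U\times\mathcal J$. Take $L=\lfloor n^{1/20}\rfloor$ equally spaced levels $u_k\in\mathcal U$. With $\delta=\rho\log n$, the bands $I_k=[u_k-\delta,u_k+\delta]$ are disjoint.

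Let $\mathcal G$ be the $\sigma$-field that records, for each $j$, the band containing $U_j$, or the value of $U_j$ if it lies in no band. Given $\mathcal G$, the unrevealed $U_j$ are independent and uniform on their bands.

\emph{Step 1: linearization.} Fix $k$ and write $u=u_k$. Let $\chi_j$ equal $1$, $1/2$ or $0$ according as $U_j$ is below, in or above $I_k$, so that $\E\chi_j=u$. Let $T_i'$ be the projection of
\[
u-b_i(u)-\sum_{j\ne i}W_{ij}(\chi_j-u)
\]
onto $[u-\delta/2,u+\delta/2]$. It is $\mathcal G$-measurable and meets the conditions of Lemma \ref{lem:cov}. By Hoeffding's inequality, w.h.p.\ the projection changes nothing. The centered sum $\sum_jW_{ij}(\chi_j-\one\{U_j\le u\})$ has variance at most $C\delta/m$. Bernstein's inequality and Lemma \ref{lem:BK} therefore give $|T_i-T_i'|\le\ell\rho^{3/2}$ w.h.p.

With $\xi_i$ as in Lemma \ref{lem:cov} and $R_i'=T_i-T_i'+H_i(T_i')-u$, we have
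\[
n(G_n(u)-u)=M_k+\sum_i(\xi_i+R_i'),\qquad M_k=\sum_i\big[\one\{U_i\le T_i'\}-H_i(T_i')\big].
\]
By \eqref{eq:osc} and \eqref{eq:T}, $|R_i'|\le\ell\rho^{7/4}$ w.h.p. The sum of $\xi_i+R_i'$ over a cell thus has second moment at most $\ell(m\rho^{3/2}+m^2\rho^{7/2})\le\ell n^{1/6}$. By local dependence, the full sum has variance at most $\ell n^{1/2}$. Call its mean $e_k$. Chebyshev's inequality shows that, outside probability $\ell n^{-1/6}$,
\begin{equation}\label{eq:lin}
|n(G_n(u_k)-u_k)-M_k-e_k|\le n^{1/3}.
\end{equation}

\emph{Step 2: conditional independence.} Exchanging the order of summation gives $M_k=\sum_j\phi_j(U_j)$, where
\[
\phi_j(v)=\one\{v\le T_j'\}-g_j(v),\qquad g_j(v)=\sum_iW_{ij}\P_\eta(v\le V_{ij}),\qquad V_{ij}=F(q_i(T_i')-h_0\eta|X_j),
\]
and $\P_\eta$ integrates over $\eta$ only. The functions $\phi_j$ are bounded by $C$ and are $\mathcal G$-measurable. If $U_j\notin I_k$, then \eqref{eq:support} gives $\phi_j(U_j)=(1-\pi_j)\one\{U_j<u_k\}$, which is $\mathcal G$-measurable. So, given $\mathcal G$, the variables $M_1,\ldots,M_L$ are independent, and each is a constant plus a sum of independent bounded terms.

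\emph{Step 3: the conditional variance.} We show that $s_k^2:=\operatorname{Var}(M_k|\mathcal G)\ge cn\rho$ outside probability $Ch$. The point is that the decrease of $g_j$ is spread over a range of order $\rho$, so it cannot cancel the unit jump in $\phi_j$.

For $X_j\in\mathcal J$, let $\mathcal N_j=\{i:h/4\le X_i-X_j\le h/2\}$. Then $\sum_{i\in\mathcal N_j}W_{ij}\ge c$. When the projections change nothing, Taylor's formula gives $V_{ij}-T_j'=\zeta_{ij}+o(\rho)$ for $i\in\mathcal N_j$, where
\[
\zeta_{ij}=\sum_{l\ne i,j}(W_{jl}-W_{il})(\chi_l-u)+(X_j-X_i)\,\partial_xF-h_0\eta f .
\]
Here $\partial_xF$ and $f$ are evaluated at $(q_j(u),X_j)$. At least $cm$ regressors $X_l$ lie in $[X_j+h,X_j+9h/8]$, and these have $W_{jl}=0$ and $W_{il}\ge c/m$. Hence
\[
\E\zeta_{ij}^2\ge c(m^{-1}+h^2+h_0^2)\ge c\rho^2,\qquad \E\zeta_{ij}^4\le C\rho^4 .
\]
The Paley--Zygmund inequality gives $\P(|\zeta_{ij}|\ge c\rho)\ge c$. For all small $c_0>0$, the bounded variable
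\[
\Theta_j=\sum_{i\in\mathcal N_j}W_{ij}\P_\eta(|\zeta_{ij}|\ge2c_0\rho)
\]
thus has mean at least $c$. We can therefore fix $c_0$ such that $\P(\Theta_j\ge2c_0)\ge c$.

Call $j$ \emph{active} if $X_j\in\mathcal J$, $U_j\in I_k$ and $\Theta_j\ge2c_0$. Since $\Theta_j$ does not involve $U_j$, the expected number of active indices is at least $cn\delta$. The counts in the cells are locally dependent and have second moments at most $C(m\delta)^2$. The total has variance at most $Ch(n\delta)^2$, so it is at least $cn\delta$ outside probability $Ch$.

For active $j$, the nonincreasing function $g_j$ falls by at most $\pi_j-\Theta_j\le1-c_0$ over $[T_j'-c_0\rho,T_j'+c_0\rho]$. So every value of $\phi_j$ on the left half of this interval exceeds every value on the right half by at least $c_0$. Any constant is then at distance at least $c_0/2$ from $\phi_j$ throughout one of the halves. This gives $\operatorname{Var}(\phi_j(U_j)|\mathcal G)\ge c\rho/\delta$, and summing over active $j$ proves the claim.

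\emph{Step 4: conclusion.} Condition on $\mathcal G$ and suppose that $s_k^2\ge cn\rho$ for all $k$. Put $t=\frac15\sqrt{\log n}$, and let $\Phi$ be the standard normal distribution function. Whatever the conditional mean of $M_k$, the Berry--Esseen theorem gives
\[
\P(|M_k+e_k|>ts_k\,|\,\mathcal G)\ge1-\Phi(t)-C/s_k\ge n^{-1/40}.
\]
By Step 2, one of these $L$ events occurs, outside probability $\exp(-Ln^{-1/40})$. Then \eqref{eq:lin} gives $nD_n\ge c\sqrt{n\rho\log n}-n^{1/3}$, and the last term is negligible because $n\rho\ge n^{2/3}$. The exceptional probabilities from all levels add up to at most $\ell Ln^{-1/6}\le n^{-1/10}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:order}, \ref{thm:select} and \ref{thm:cover}}

\noindent\textit{\textbf{Proof of Theorem \ref{thm:order}.}}
We condition on the design as before.

\emph{Upper bound.} If $\sigma<m^{-1/5}$, combine \eqref{eq:meanG} with Lemma \ref{lem:fluct}. If $\sigma\ge m^{-1/5}$, then $\ell m^{-1/2}=o(\sigma^2)$, and w.h.p.
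\begin{equation}\label{eq:large}
\widehat U_i=U_i+b_i(U_i)+o(\sigma^2)\quad\text{for all }i.
\end{equation}
Thus $|\widehat U_i-U_i|\le C\sigma^2$ at interior points. At the others, which form a fraction $O(h)$ of the sample, $|\widehat U_i-U_i|\le C\sigma$. Applying \eqref{eq:count} to each of the two groups gives $D_n\le C\sigma^2+\ell n^{-1/2}\le C\sigma^2$.

\emph{Lower bound.} Every observation contributes to its own rank, so
\begin{equation}\label{eq:self}
D_n\ge\min_i\widehat U_i\ge\tfrac12\min_iW_{ii}\ge c/m .
\end{equation}
Next, fix $\psi\in C^2[0,1]$ and put
\[
\Psi=\frac1n\sum_i\psi(\widehat U_i)-\int_0^1\psi=-\int_0^1\psi'(u)(G_n(u)-u)\,du,
\]
so that $|\Psi|\le CD_n$. Given $U_i=t$, the variable $\widehat U_i=H_i^\circ(t)$ has mean $t+b_i(t)+O(1/m)$ and variance $O(1/m)$. Since $n^{-1}\sum_i\beta_i^2\le C\sigma\rho^2$, Taylor's formula gives
\[
\E\Psi=\frac1n\sum_i\int_0^1\psi'b_i+O(1/m)+o(\rho^2).
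\]
By (A2), uniformly in $i$ and $t$, and with derivatives evaluated at $(q_i(t),X_i)$,
\[
b_i(t)=\nabla_xF\cdot a(X_i)+\frac12\sum_jW_{ij}(X_j-X_i)^\top\nabla_x^2F\,(X_j-X_i)+\frac{\kappa_K}2h_0^2\,\partial_yf+o(\sigma^2).
\]
For the first term, use \eqref{eq:avg} with the continuous field $V(x)=\int_0^1\psi'(t)\nabla_xF\,dt$. For the other two, use Lemma \ref{lem:design}(ii) and Hoeffding's inequality for averages over the design; the points that are not interior contribute $O(h^3)$ to the second. Outside a set of designs of probability $O(n^{-1/4})$ we obtain
\[
\E\Psi=\int_0^1\psi'\,(h^2A+h_0^2B)+O(m^{-1}+hm^{-1/2})+o(\rho^2).
\]

The functions $A$ and $B$ are bounded and continuous. By Assumption \ref{ass:2} and compactness of $[0,1]$, there is a finite family of test functions $\psi$ such that, for every $\bh$, one of them has $|\int\psi'(h^2A+h_0^2B)|\ge c\sigma^2$. Choose a large constant $M_0$ and then a small $\bar h$. For this $\psi$ we get $|\E\Psi|\ge c\rho^2$ whenever $\sigma\ge M_0m^{-1/2}$.

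Outside probability $1/n$ we also have $|\Psi-\E\Psi|\le C\sqrt{\rho\log n/n}+o(\rho^2)$. If $\sigma<m^{-1/5}$, this follows from Lemma \ref{lem:fluct}. Otherwise it follows from \eqref{eq:large} and Hoeffding's inequality for the independent variables $\psi(U_i+b_i(U_i))$. When $\sigma<M_0m^{-1/2}$ we use \eqref{eq:self} instead. In all cases,
\[
D_n\ge c\rho^2-C\sqrt{\rho\log n/n}.
\]
This gives the lower bound in \eqref{eq:order} if $n\rho^3>M\log n$ for a large constant $M$. In the remaining case $d=1$, because $\rho\ge n^{-1/4}$ for $d\ge2$. Assumption \ref{ass:2} with $\theta=1$ implies $\partial_xF\not\equiv0$, so Lemma \ref{lem:noise} applies. It gives the lower bound, since now $\rho^2\le\sqrt{M\rho\log n/n}$. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{thm:select}.}}
Write $\Gamma(\rho)=\rho^2+\sqrt{\rho\log n/n}$. Since $|\mathcal H_n|=n^{o(1)}$, with probability tending to one \eqref{eq:order} holds for all candidates with $m\ge n^\gamma=1/r_n$. The candidate with $\rho=O(r_n)$ is among them, so $D_n(\widehat\bh)\le C\Gamma(r_n)=o(r_n)$.

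Apply Lemma \ref{lem:design}(i) at the bandwidth with $m=1/r_n$. It shows that, for all smaller bandwidths, every kernel window contains at most $C/r_n$ regressors. As in \eqref{eq:self}, these candidates have $D_n\ge cr_n$ and are not selected.

It follows that $c\,\Gamma(\rho(\widehat\bh))\le D_n(\widehat\bh)\le C\Gamma(r_n)$. We have $\rho(\widehat\bh)\ge r_n$, and $\Gamma(\lambda r_n)\ge\sqrt\lambda\,\Gamma(r_n)$ for $\lambda\ge1$. Hence $\rho(\widehat\bh)\le Cr_n$ and $D_n(\widehat\bh)\asymp\Gamma(r_n)$, which are the stated bounds. Finally, $\sqrt n\,\Gamma(r_n)$ tends to $0$, $1$ and $\infty$ for $d=1$, $d=2$ and $d\ge3$ respectively. The claims about the $p$-value follow from Kolmogorov's limit law. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{thm:cover}.}}
Let $e(x,\bh)$ be the probability that $F(\cdot|x)$ assigns to $\widehat{\mathcal C}_\bh(x)$, minus $1-\alpha$. Take a nonrandom $\bh$ with $\rho\le Cr_n$. On the event of Lemma \ref{lem:design}(i)--(ii), Lemma \ref{lem:mean} and Taylor's formula give
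\begin{equation}\label{eq:e}
|\E[e(x,\bh)\,|\,X_1,\ldots,X_n]|\le C(m^{-1}+\sigma^2+|a(x)|).
\end{equation}

(a) For large $n$ the point $x_f$ is interior. On this event, $|a(x_f)|\le Ch|\widehat N(x_f)|$, and $\E|\widehat N(x_f)|\le C(h+m^{-1/2})$. So the left side of \eqref{eq:e} at $x_f$ has expectation $O(r_n^2)$. Condition on the independent $\widehat\bh$ and use Theorem \ref{thm:select}.

(b) Theorem \ref{thm:select} gives $\P(\Omega_n)\to1$. Let $\tau(x)$ be the sign of $\E[e(x,\widehat\bh)\one_{\Omega_n}]$, which is not random. The integral in the theorem is at most
\[
\P(\Omega_n)^{-1}\,\E\max_{\bh\in\mathcal H_n:\,\rho\le Cr_n}\Big|\int_\X\tau(x)e(x,\bh)p(x)\,dx\Big|.
\]
Fix such an $\bh$ and condition on the design. By \eqref{eq:e}, the inner integral has mean at most $\ell r_n^2$ in absolute value, since $|a|\le\ell\rho^2$ at interior points and $|a|\le Ch$ on the remaining set of volume $O(h)$.

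The weights are Lipschitz in $x$, so a net extends the first bound in \eqref{eq:osc} to all $x$. Thus $\sup_x|e(x,\bh)|\le\ell\rho$ w.h.p., and each cell contributes at most $\ell\rho h^d$ to the integral. Hoeffding's inequality in each of the $3^d$ classes of cells shows that the integral is w.h.p.\ within $\ell\rho h^{d/2}\le\ell n^{-1/2}$ of its mean. A union bound over the grid, together with $|e|\le1$, completes the proof. \qed

\end{document}
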